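# How many links can be missing from a stochastic block model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing links have little effect on estimation rates in the stochastic block model. We ask when they cause no loss of information at all. That is, when can they be filled in so that the result has, up to a vanishing total variation error, the law of the complete network? Suppose that there are $n$ nodes and $k$ communities, that connection probabilities are at most $\rho$, and that each pair is missing with probability $\varepsilon$. If all connection probabilities are of order $\rho$, completion is possible if and only if $\varepsilon^2\min(k^2+n\log k,\,n^2\rho)\to0$. Allowing some probabilities to vanish leaves the minimax estimation rate unchanged, but it changes the answer to our question by a power of $n$. Up to logarithmic factors, $k^2+n\log k$ is replaced by $n^{4/3}$ when $k=2$ and by $kn^{3/2}$ when $k\ge3$. For fixed $k$ and $\rho$, the critical number of missing pairs thus falls from $n^{3/2}$ to $n^{4/3}$ or $n^{5/4}$.

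## 1 Introduction

Estimation in the stochastic block model is well understood, even when part of the network is unobserved. The minimax rate for the matrix of connection probabilities was found in [9] for dense networks and in [13] for sparse ones. If each pair is observed with probability $p$, the squared Frobenius risk is of order $\rho(k^2+n\log k)/p$, as long as this is below the trivial bound [8]. Gaucher and Klopp proved that this rate is attained by maximum likelihood [10] and, for fixed identifiable parameters, by a variational approximation [11]. They assume that the connection probabilities lie between two bounds $\gamma$ and $\rho$ of the same order. The lower bound $\gamma$ serves to control the likelihood, and least squares attains the same rate without it. Variational algorithms for sampled networks are developed in [19], and the asymptotic normality of the variational estimator is proved in [16].

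Each of these results concerns one task. A network, however, is often completed once and then analysed with methods designed for complete data. The simplest completion records all missing links as absent, a practice discussed in [11, 18]. One would expect a good link predictor to do better. This raises the following question: *how many links can be missing if the completed network is to be a valid substitute for the true one in every later analysis?*

In Le Cam's language, we ask when the incomplete and complete networks are asymptotically equivalent experiments. For independent and identically distributed data, the information carried by additional observations was studied by Le Cam [14] and Mammen [15]. Axelrod et al. [1, 2] study it under the name of sample amplification. They show that synthetic observations can be hidden among real ones, so that in many $d$-dimensional models a sample can be enlarged by a fraction $d^{-1/2}$. In a network each pair is seen at most once, the labels are unknown, and the support of the law may depend on the parameter. To our knowledge, the question has not been studied for missing links. Combining the known risk bounds with an entry-by-entry comparison of predicted and true links allows only $o(n)$ missing pairs in a dense network.

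### 1.1 Contribution and outline

In Section 2 we determine the exact threshold when $\gamma$ and $\rho$ are of the same order. It is governed by the quantity $k^2+n\log k$ that also governs estimation. The upper bound adapts the hiding idea of [1, 2].

Our main result, in Section 3, shows that this correspondence fails when $\gamma=0$, and finds the new threshold for every $k$ up to logarithmic factors. For fixed $k$ and $\rho$, the results are as follows.

| Connection probabilities | Communities | Critical number of missing pairs |
|---|---|---|
| between $\rho/2$ and $\rho$ | $k\ge2$ | $n^{3/2}$ |
| between $0$ and $\rho$ | $k=2$ | $n^{4/3}$, up to logarithms |
| between $0$ and $\rho$ | $k\ge3$ | $n^{5/4}$, up to logarithms |

The upper bound in the last two cases requires a new estimator, which avoids predicting links that cannot occur. Proofs are given in Appendix A.

### 1.2 Notations

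We write $ij$ for an unordered pair of distinct nodes of $[n]=\{1,\dots,n\}$. For disjoint $S,T\subset[n]$, the set of pairs with one end in each is $S\times T$. For a matrix $M$ and a set of pairs $F$, we put $M(F)=\sum_{ij\in F}M_{ij}$. The Hadamard product is $\odot$, the Frobenius norm is $\|\cdot\|_2$, and TV is the total variation distance.

The letters $c,C$ denote positive absolute constants whose values may change. We write $a\lesssim b$ if $a\le C(\log n)^Cb$. All parameters may depend on $n$, and inequalities are stated for $n$ large enough.

## 2 Completion of a stochastic block model with missing links

### 2.1 Network model and missing data scheme

The adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$. We denote by $\mathcal T(k,\gamma,\rho)$ the set of matrices of the form
$$\Theta_{ij}=Q_{z(i)z(j)},\qquad Q\in[\gamma,\rho]^{k\times k}_{\rm sym},\qquad z:[n]\to[k],$$
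where every nonempty community has at least two nodes. Throughout the paper,
$$2\le k\le n,\qquad \rho\le 1/2,\qquad n\rho\to\infty .$$

The sampling matrix $X$ is independent of $A$ and has independent $\mathrm{Bernoulli}(p)$ entries. We call $(X,X\odot A)$ a *sample of rate $p$*, and we put $\varepsilon=1-p$.

A *completion* is a randomized map from this sample to an adjacency matrix $A'$. We study
$$\delta_n=\inf_{\text{completions}}\ \sup_{\Theta\in\mathcal T(k,\gamma,\rho)}\mathrm{TV}\big(\mathrm{Law}_\Theta(A'),\mathrm{Law}_\Theta(A)\big).$$
The sample can be simulated from $A$, so $\delta_n$ is the Le Cam distance between the two experiments. If $\delta_n\to0$, there is a completion under which every procedure with loss in $[0,1]$ has the same risk on $A'$ as on $A$, up to $o(1)$. The matrix $X$ is not released with $A'$.

Our lower bounds hold for all completions. The completions that we construct never change an observed entry.

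### 2.2 Completion by maximum likelihood

Any estimator $\widehat\Theta$ with entries in $[0,1/2]$ yields a completion, as follows.

1. Colour each pair red or blue with a fair coin.
2. Compute $\widehat\Theta$ from the observed blue pairs. Fill the missing red pairs with independent $\mathrm{Bernoulli}(\widehat\Theta_{ij})$ variables.
3. Forget which red pairs were missing. Recompute $\widehat\Theta$ from all red pairs, and fill the missing blue pairs in the same way.

The quality of this completion is controlled by the loss
$$\mathcal L_\varepsilon=\sum_{ij}\min\left\{\varepsilon\,|\widehat\Theta_{ij}-\Theta_{ij}|,\ \varepsilon^2\frac{(\widehat\Theta_{ij}-\Theta_{ij})^2}{\Theta_{ij}}\right\},\tag{1}$$
where the first term is used when $\Theta_{ij}=0$.

**Proposition 1.** *Let $\mathbb E_u$ denote expectation when $\widehat\Theta$ is computed from a sample of rate $u$. The completion above satisfies*
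$$\mathrm{TV}\big(\mathrm{Law}(A'),\mathrm{Law}(A)\big)\le \mathbb E_{p/2}\big[1\wedge\sqrt{2\mathcal L_\varepsilon}\big]+\mathbb E_{1/2}\big[1\wedge\sqrt{2\mathcal L_\varepsilon}\big].$$

The choice $\widehat\Theta=0$ records the missing links as absent. It gives $\mathcal L_\varepsilon\le\varepsilon^2n^2\rho$, so it succeeds when $\varepsilon^2n^2\rho\to0$. To go further we use the following known bound.

**Theorem 1** (Corollary 2 in [10], restated as Theorem 1 in [11]). *Let $\gamma>0$. Let $\widehat\Theta$ maximize the likelihood of a sample of rate $u$ over the $k$-block matrices with entries in $[\gamma,\rho]$. If $\Theta$ is such a matrix, then with probability at least $1-9\exp(-c\rho(k^2+n\log k))$,*
$$\|\widehat\Theta-\Theta\|_2^2\le C\,\frac{\rho^2}{(1-\rho)^2\wedge\gamma^2}\cdot\frac{\rho(k^2+n\log k)}{u}.$$

Our first result shows that the better of these two completions is optimal.

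**Theorem 2.** *Assume that $\rho/\gamma$ is bounded and at least $2$, and let*
$$D=\min\{k^2+n\log k,\ n^2\rho\}.$$
*Then $\delta_n\to0$ if and only if $\varepsilon^2D\to0$. Moreover, $\delta_n\to1$ if $\varepsilon^2D\to\infty$.*

## 3 Completion when connection probabilities may vanish

We now take $\gamma=0$. In the loss (1), underestimating a probability costs a factor $\varepsilon^2$, while predicting an impossible link costs a factor $\varepsilon$. A small Frobenius or Hellinger risk does not account for this asymmetry. Define
$$q_0=\begin{cases}n^{-2/3}&\text{if }k=2,\\ k/\sqrt n&\text{if }k\ge3,\end{cases}\qquad\qquad D_0=n^2\min(\rho,q_0).$$

### 3.1 Definition of the estimator

If $\rho\le q_0$ we take $\widehat\Theta=0$. Assume from now on that $q_0<\rho$, so that $k^2\le n$ and $D_0=n^2q_0$. We compute a pilot estimator and then erase its doubtful entries.

**Pilot estimator.** Let $\mathcal G$ be the set of $k$-block matrices whose entries are multiples of $1/(2n^4)$ in $[0,1/2]$. The pilot estimator of a sample maximizes its likelihood over $\mathcal G$.

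**One round of screening.** A round takes a level $q\in[q_0,1/2]$ and a sample of rate $2\pi$, and returns a set $\mathcal K$ of retained pairs. The nodes are relabelled uniformly at random before the round, and their names are restored afterwards.

Split the sampled pairs into two sets $E_1,E_2$ with fair coins. Let $\widetilde\Theta$ be the pilot estimator computed on $E_1$, and put
$$Y_{ij}=A_{ij}\mathbf 1\{ij\in E_2\},\qquad \mathcal B=\{ij:\ q/4\le\widetilde\Theta_{ij}\le8q\},$$
$$c_0=\frac1{256},\qquad r=\Big\lceil\frac{9\log n}{c_0\pi q}\Big\rceil,\qquad \Lambda=\frac{\log^3n}{\pi q_0},\qquad \pi'=\frac{\pi}{1-\pi}.$$
Start from $\mathcal K=\mathcal B$ and apply the following two rules in turn.

*Rule 1.* Let $\mathcal R$ be the family of nonempty sets $S\times T$ such that either $|S|=|T|=r$ or $T=[n]\setminus S$. As long as some $F\in\mathcal R$ satisfies
$$Y(F)\le2c_0\pi q|F|\qquad\text{and}\qquad|F\cap\mathcal K|\ge|F|/4,$$
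remove $F$ from $\mathcal K$.

*Rule 2, used only if $k\ge3$.* A *probe* consists of a set $S$ of fewer than $2r$ nodes, two disjoint nonempty subsets $R,R'\subset S$, and a power of two $\lambda\in[n^{-3},1]$. For $j\notin S$, put
$$s_j=\#\{l\in R':lj\notin E_1\},\qquad \xi_j=\max_{l\in R'}Y_{lj},\qquad \phi_j(x)=1-(1-\pi'x)^{s_j}.$$
For $i\in S\setminus R'$, put $g_{ij}=\lambda\big(\xi_j-\phi_j(\widetilde\Theta_{ij})\big)$ and
$$Z_i=\sum_{j\notin S:\ ij\in\mathcal B\setminus E_1}\Big[g_{ij}\big(Y_{ij}-\pi'\widetilde\Theta_{ij}\big)-24\pi'q\,g_{ij}^2\Big].\tag{2}$$
The score of the probe is $Z=\sum_{i\in R}Z_i$. Initially no node is marked. As long as some probe has $Z\ge\Lambda$ and no marked node in $R$, mark the nodes of $R$ and remove from $\mathcal K$ all pairs that touch them.

Rule 1 discards rectangles with too few links, in the spirit of the greedy decomposition of [7]. Rule 2 looks for a small community that the pilot has overlooked. It does so by testing whether the links of $R'$ predict the residuals of $R$.

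**Aggregation.** Given a sample of rate $u\in[1/4,1/2]$, assign each pair independently and uniformly to one of $L=\lceil6\log_2n\rceil$ folds. The sampled pairs of one fold form a sample of rate $2\pi=u/L$. For each level $q\in\{q_0,2q_0,4q_0,\dots\}$ with $q\le1/2$, run one round on each fold, with independent auxiliary randomness. Let $\mathcal K_q$ be the intersection of the $L$ outputs. With $\overline\Theta$ the pilot estimator of the whole sample, define
$$\widehat\Theta_{ij}=\begin{cases}\overline\Theta_{ij}&\text{if }q\le\overline\Theta_{ij}<2q\text{ and }ij\in\mathcal K_q\text{ for some level }q,\\0&\text{otherwise.}\end{cases}\tag{3}$$

### 3.2 Threshold for asymptotic equivalence

**Proposition 2.** *Assume that $q_0<\rho$. Uniformly over $\Theta\in\mathcal T(k,0,\rho)$, $u\in[1/4,1/2]$ and $\varepsilon\in[0,1]$, the estimator (3) satisfies*
$$\mathbb E_u\,\mathcal L_\varepsilon\lesssim\varepsilon^2D_0+\varepsilon\sqrt{D_0}.$$

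The first term accounts mainly for the links that the estimator gives up, and the second for those that it grossly overestimates. Guarantees that treat the two kinds of error differently are familiar in reliable learning [12]. Here they rest on the exchangeability of nodes within a community. If one round discards most of a block, then it discards each given pair of that block with probability at least $1/2$. The intersection of $L$ rounds then discards the whole block.

**Theorem 3.** *Let $\gamma=0$, so that $D_0=\min(n^2\rho,\,n^{4/3})$ if $k=2$ and $D_0=\min(n^2\rho,\,kn^{3/2})$ if $k\ge3$.*

1. *If $\varepsilon^2D_0\to\infty$, then $\delta_n\to1$.*
2. *There is an absolute constant $C$ such that $\varepsilon^2D_0(\log n)^C\to0$ implies $\delta_n\to0$.*
3. *If $\rho=O(q_0)$ and $\varepsilon^2D_0\to0$, then $\delta_n\to0$, and this is achieved by recording the missing links as absent.*

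In particular, for $k\ge3$ and $\rho=O(k/\sqrt n)$, no method tolerates a larger order of missing links than filling with zeros. This range includes polynomially large degrees, at which $\Theta$ can be estimated very accurately.

The following picture explains the exponents and guides the proof of the lower bound. Start from an Erdős–Rényi graph of density $q$, and forbid all links in a rectangle $S\times T$ with $|S|\approx1/q$ and $|T|\approx\sqrt{n/q}$. A node of $T$ loses about one link. A node of $S$ loses about one standard deviation of its degree. Such a hole cannot be located, and $k$ communities leave room for about $k/2$ of them.

A completion that adds no links is exposed by the total link count once $\varepsilon n\sqrt q$ is large. A completion that adds links blindly puts one in a hole once $\varepsilon k\sqrt{n/q}$ is large. The two constraints meet at $q=k/\sqrt n$. With two communities the hole is instead an independent set of $1/q$ nodes. The second quantity becomes $\varepsilon/q$, and the constraints meet at $q=n^{-2/3}$.

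## 4 Conclusion

We have determined how many links can be missing from a stochastic block model without loss of information. A lower bound on the connection probabilities does not affect the estimation rate, yet it changes this number by a power of $n$. The reason is that a single impossible link is enough to expose a completed network.

Three points remain open. Theorem 3 leaves a logarithmic gap when $\rho\gg q_0$. The estimator (3) uses exhaustive searches, and we do not know whether its threshold can be reached in polynomial time. Finally, the upper bound of Theorem 3 for $k\ge3$ uses the absence of single-node communities, which no other result here requires.

## A Proofs

### A.1 Proof of Proposition 1

For $a,b\in[0,1/2]$ we have $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$. Total variation is bounded by the Hellinger distance, whose square is subadditive over products. Hence, for parameters $a_e,b_e\in[0,1/2]$,
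$$\mathrm{TV}^2\Big(\bigotimes_e\mathrm{Ber}(a_e),\bigotimes_e\mathrm{Ber}(b_e)\Big)\le2\sum_e(\sqrt{a_e}-\sqrt{b_e})^2\le2\sum_e\min\Big\{|a_e-b_e|,\frac{(a_e-b_e)^2}{a_e}\Big\}.$$

Condition on the colours, the blue data and the estimator of Step 2, but not on which red pairs are missing. The completed red entries are then independent Bernoulli variables with parameters $\Theta_{ij}+\varepsilon(\widehat\Theta_{ij}-\Theta_{ij})$. Replacing them by the true red entries therefore changes the law of the input of Step 3 by at most $\mathbb E_{p/2}[1\wedge\sqrt{2\mathcal L_\varepsilon}]$ in total variation.

After this replacement, the red pairs form a sample of rate $1/2$. The same argument applied to the blue entries gives the second term. ∎

### A.2 A general lower bound

All our lower bounds use the following lemma, a variant of the information-spectrum converse of Verdú and Han [6].

Draw $\Theta$ from a finitely supported prior $\Pi$ on $\mathcal T(k,\gamma,\rho)$. Let $P_\Theta$ be the law of $A$ given $\Theta$, and $\bar P$ its marginal law. Let $\nu$ be a law of full support on adjacency matrices. Write $P^p_\Theta$ and $\nu^p$ for the laws of the corresponding samples of rate $p$, and set
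$$I_p=\log\frac{P_\Theta^p}{\nu^p}(X,X\odot A),\qquad I_1=\log\frac{P_\Theta}{\nu}(A),\qquad \chi=\sum_a\frac{\bar P(a)^2}{\nu(a)}.$$

**Lemma 1.** *For all $x\in\mathbb R$ and $y>0$,*
$$\delta_n\ge\mathbb P(I_1>x+2y)-\mathbb P(I_p>x)-(1+\chi)e^{-y}.$$

*Proof.* Let $G_\Theta=\{a:P_\Theta(a)>e^{x+y}\bar P(a)\}$. By Markov's inequality, $\mathbb P(\bar P(A)>e^y\nu(A))\le\chi e^{-y}$. Hence
$$\mathbb P(A\in G_\Theta)\ge\mathbb P(I_1>x+2y)-\chi e^{-y}.$$
For each fixed $a$, Markov's inequality also gives $\Pi(a\in G_\Theta)\le e^{-x-y}$. So for a completion with transition kernel $K$,
$$\mathbb P(A'\in G_\Theta,\ I_p\le x)\le e^x\sum_{o,a}\nu^p(o)K(o,a)\,\Pi(a\in G_\Theta)\le e^{-y}.$$
Finally, $\mathbb P(A\in G_\Theta)-\mathbb P(A'\in G_\Theta)$ is at most the worst-case error of the completion. ∎

### A.3 Proof of Theorem 2

Suppose that $\varepsilon^2D\to0$, so that $p\ge1/2$. If $D=n^2\rho$, we apply Proposition 1 with $\widehat\Theta=0$. Otherwise we apply it with the estimator of Theorem 1. With probability tending to one, uniformly in $\Theta$, this estimator satisfies $\mathcal L_\varepsilon\le\varepsilon^2\|\widehat\Theta-\Theta\|_2^2/\gamma=O(\varepsilon^2D)$. In both cases $\delta_n\to0$.

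For the converse, we construct below a prior, a law $\nu$ and a number $m\ge cD$ such that
$$\chi\le C,\qquad \mathbb EI_1-\mathbb EI_p\ge c\,\varepsilon m,\qquad \mathrm{Var}(I_1)+\mathrm{Var}(I_p)\le Cm.\tag{4}$$
Put $U=(I_1-\mathbb EI_1)/\sqrt m$, $V=(I_p-\mathbb EI_p)/\sqrt m$ and $\eta=c\,\varepsilon\sqrt m/4$. Lemma 1 with $x=\mathbb EI_p+v\sqrt m$ and $y=\eta\sqrt m$ gives, for every real $v$,
$$\delta_n\ge\mathbb P(U+2\eta>v)-\mathbb P(V>v)-Ce^{-\eta\sqrt m}.$$
If $\varepsilon^2D\to\infty$, then $\eta\to\infty$. Taking $v=\eta$ and using Chebyshev's inequality gives $\delta_n\to1$.

Suppose now that $\delta_n\to0$, while $\eta\ge\eta_0>0$ along a subsequence. The variables $U$ and $V$ are centred and bounded in $L^2$. Along a further subsequence they converge in law to centred variables $U_\infty$ and $V_\infty$. Since $m\to\infty$, the last display shows that $V_\infty$ stochastically dominates $U_\infty+2\eta_0$, which is impossible. Thus $\delta_n\to0$ forces $\varepsilon^2D\to0$.

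**Proof of Equation (4) for $k\ge3$.** We first find $m\ge cD$ disjoint cells, each made of $N\ge1/\rho$ pairs, with the following property. Every matrix that is constant on each cell with a value in $[\rho/2,\rho]$, and equals $\rho$ elsewhere, belongs to $\mathcal T(k,\gamma,\rho)$.

* If $\min(k^2,n^2\rho)\ge D/2$, take $b=\lfloor\min(k,n\sqrt\rho)/4\rfloor$ disjoint groups of $\lfloor n/(2b)\rfloor$ nodes. The cells are the $\binom b2$ products of two distinct groups. The remaining nodes form one more community.
* Otherwise $\min(n\log k,n^2\rho)\ge D/2$. Take $b=1\vee\lfloor\min(\log_2k,n\rho)/2\rfloor$ disjoint groups of $\lfloor n/(2b)\rfloor$ nodes, and $\lfloor n/8\rfloor$ disjoint couples among the other nodes. The cells are the products of a couple and a group.

In the second construction we claim the property only when the cells take two possible values, one of which is $\rho$. This is all that we use. The couples then have at most $2^b$ types, and the remaining nodes have the type that equals $\rho$ everywhere. So there are at most $b+2^b\le k$ communities, none of size one.

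Let $\Delta=\sqrt{\rho/(4N)}\le\rho/2$. Give the cells independent values, uniform on $\{\rho-\Delta,\rho\}$, and take $\nu=\bar P$. Then $\chi=1$.

Each of $I_1$ and $I_p$ is a sum of $m$ independent terms $\log(2w)$, where $w$ is the posterior probability of the true value of a cell. The function $w\log^2(2w)$ is bounded on $[0,1]$, so both variances are at most $Cm$.

Let $J(t)$ be the mutual information between the value of a cell and $t$ of its entries. Then $\mathbb EI_1=mJ(N)$ and $\mathbb EI_p=m\,\mathbb EJ(\mathrm{Bin}(N,p))$. Let $w_t$ be the posterior probability of the value $\rho$ after $t$ entries. The Bernoulli divergence satisfies $\mathrm{KL}(a,a')\ge(a-a')^2/(2\max(a,a'))$, so
$$J(t+1)-J(t)\ge\frac{\Delta^2}{2\rho}\,\mathbb E[w_t(1-w_t)].$$
For $t\le N$, the two possible laws of $t$ entries have divergence at most $N\Delta^2/(\rho(1-\rho))\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E\min(w_t,1-w_t)\ge1/4$ and $\mathbb E[w_t(1-w_t)]\ge1/8$. It follows that $J(t+1)-J(t)\ge1/(64N)$, and so $\mathbb EI_1-\mathbb EI_p\ge\varepsilon m/64$.

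**Proof of Equation (4) for $k=2$.** We take $m=n$ and use a planted bisection below the detection threshold, as in [17]. Let $q=3\rho/4$ and $\Delta^2=q(1-q)/(2n)$, so that $\Delta=o(\rho)$. Put $\Theta_{ij}=q+\Delta\sigma_i\sigma_j$. Here $\sigma$ is uniform on $\{\pm1\}^n$, conditioned on neither sign appearing exactly once. This event has probability at least $1/2$.

Let $\nu$ be the Erdős–Rényi law of density $q$. With independent uniform signs $\omega_i$,
$$\chi\le4\,\mathbb E\prod_{ij}\Big(1+\frac{\omega_i\omega_j}{2n}\Big)\le4\,\mathbb E\exp\Big(\frac{(\sum_i\omega_i)^2}{4n}\Big)\le4\sqrt2.$$
Write $I_1=\sum_{ij}\ell_{ij}$ and $I_p=\sum_{ij}X_{ij}\ell_{ij}$, where $\ell_{ij}$ is the log-likelihood ratio of the entry $ij$. Given $\sigma$, the $\ell_{ij}$ are independent, with means in $[c/n,C/n]$ and second moments at most $C/n$. Thus $\mathbb EI_1-\mathbb EI_p=\varepsilon\,\mathbb EI_1\ge c\,\varepsilon n$, and the conditional variances are at most $Cn$.

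The conditional means are affine functions of $\sum_{ij}\sigma_i\sigma_j$ with slopes $O(1/n)$, so their variances are bounded. This proves (4). ∎

### A.4 Proof of Theorem 3

Part 3 follows from Proposition 1 with $\widehat\Theta=0$. Part 2 follows in the same way if $\rho\le q_0$, and from Propositions 1 and 2 otherwise. It remains to prove Part 1.

Let $q=\min(\rho,q_0)$, so that $D_0=n^2q$ and $nq\to\infty$. Let $\beta=-\log(1-q)\in[q,2q]$. We construct a random set of pairs $H$, of fixed size, such that the matrix $\Theta_{ij}=q\mathbf 1\{ij\notin H\}$ belongs to $\mathcal T(k,0,\rho)$ and
$$q|H|\ge c\sqrt{D_0},\qquad \mathbb E\,e^{\beta|H\cap H'|}\le C,\tag{5}$$
where $H'$ is an independent copy of $H$. Second moment bounds of this kind are standard in the detection of planted structures [3, 5].

Apply Lemma 1 with $\nu$ the Erdős–Rényi law of density $q$. Then $\chi=\mathbb Ee^{\beta|H\cap H'|}$. The variable $I_1=\beta|H|$ is constant, while $I_p$ has the law of $\beta\,\mathrm{Bin}(|H|,p)$. Take $x=(1-\varepsilon/2)\beta|H|$ and $y=\varepsilon\beta|H|/5$. Chernoff's bound gives
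$$\delta_n\ge1-e^{-\varepsilon|H|/8}-Ce^{-\varepsilon\beta|H|/5}\ge1-Ce^{-c\,\varepsilon\sqrt{D_0}},$$
which proves Part 1.

**Proof of Equation (5) for $k=2$.** Let $H$ be the set of pairs inside a uniformly chosen set $S$ of $s=\lfloor n^{1/2}q^{-1/4}\rfloor$ nodes. Then $s=o(n)$, $q|H|\ge cn\sqrt q$ and $qs^4\le n^2$. Also $qs\le1$, because $q\le n^{-2/3}$.

With $W=|S\cap S'|$, we have $\beta|H\cap H'|\le qW^2\le W$. For integers $w\ge e^3s^2/n$,
$$\mathbb P(W\ge w)\le\Big(\frac{es^2}{nw}\Big)^w\le e^{-2w}.$$
Therefore $\mathbb Ee^{\beta|H\cap H'|}\le\exp(e^6qs^4/n^2)+\sum_{w\ge1}e^{-w}\le C$.

**Proof of Equation (5) for $k\ge3$.** Put
$$\kappa=1\vee\lfloor q\sqrt n/3\rfloor,\qquad s=\lfloor\sqrt n/\kappa\rfloor,\qquad t=\lfloor\sqrt{n/q}\rfloor.$$
These numbers satisfy $2\kappa+1\le k$, $s\ge2$, $qs\le6$, $\kappa s\le\sqrt n$ and $\kappa t\le n/3$.

Fix two disjoint sets of $N=\lfloor n/2\rfloor$ nodes. In the first, choose uniformly disjoint sets $S_1,\dots,S_\kappa$ of size $s$. In the second, choose independently and uniformly disjoint sets $T_1,\dots,T_\kappa$ of size $t$. Let $H=\bigcup_aS_a\times T_a$. Then $\Theta$ has $2\kappa+1$ communities, none of size one, and $q|H|=q\kappa st\ge cn\sqrt q$.

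For a uniform permutation $\sigma$ of $[N]$ and weights $w_{jl}\ge0$, we have
$$\mathbb E\exp\Big(\sum_jw_{j\sigma(j)}\Big)\le\exp\Big(\frac eN\sum_{j,l}(e^{w_{jl}}-1)\Big).\tag{6}$$
To see this, expand $\prod_j\big(1+(e^{w_{j\sigma(j)}}-1)\big)$. Any $h$ prescribed values of $\sigma$ have probability at most $(N-h)!/N!\le(e/N)^h$, and (6) follows.

Now $|H\cap H'|=\sum_{a,b}|S_a\cap S_b'|\,|T_a\cap T'_b|$. Condition on everything except $(T'_b)$, which is the preimage of a fixed family under a uniform permutation. Apply (6), where for each $(a,b)$ there are $t^2$ weights equal to $\beta|S_a\cap S'_b|\le12$. With $S=\bigcup_aS_a$ and $S'=\bigcup_bS_b'$, the conditional expectation of $e^{\beta|H\cap H'|}$ is at most
$$\exp\Big(\frac{Ct^2q}{n}|S\cap S'|\Big)\le\exp\big(C|S\cap S'|\big).$$
A second application of (6) bounds the expectation of the right-hand side by $\exp(C(\kappa s)^2/n)$, which is bounded. ∎

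### A.5 Proof of Proposition 2

We first show that the pilot estimator $\widetilde\Theta$ of a sample of rate $\pi$ satisfies
$$\mathbb E\sum_{ij}d_{ij}\le\frac{Cn\log n}{\pi},\qquad\text{where }d_{ij}=\Big(\sqrt{\widetilde\Theta_{ij}}-\sqrt{\Theta_{ij}}\Big)^2.\tag{7}$$
In our construction $\pi$ is of order $1/\log n$, so this bound is $\lesssim n\le D_0$.

At level $q$, call a pair *medium* if $q/2\le\Theta_{ij}\le4q$, and *low* if $\Theta_{ij}\le c_0q$. Call a low pair *persistent* if one round retains it with probability greater than $1/2$. This property is not random. We show that the output $\mathcal K$ of one round satisfies
$$q\ \mathbb E\,\#\{\text{medium pairs outside }\mathcal K\}\lesssim D_0,\tag{8}$$
$$q\ \#\{\text{persistent pairs}\}\lesssim\sqrt{D_0}.\tag{9}$$
Finally, we show that
$$\mathbb P(ij\in\mathcal K_q)\le n^{-3}\quad\text{for every low pair that is not persistent.}\tag{10}$$

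These facts imply the proposition. Let $\bar d_{ij}$ be the discrepancy (7) for $\overline\Theta$. When $\overline\Theta_{ij}\ge q_0$, let $q$ be the level with $q\le\overline\Theta_{ij}<2q$. Each pair falls in one of five cases.

* If $\overline\Theta_{ij}<q_0$, it contributes to (1) at most $\varepsilon^2\Theta_{ij}\le2\varepsilon^2(q_0+\bar d_{ij})$.
* If it is outside $\mathcal K_q$ and not medium, then $\Theta_{ij}/\overline\Theta_{ij}\notin[1/2,2]$. It contributes at most $\varepsilon^2\Theta_{ij}\le C\varepsilon^2\bar d_{ij}$.
* If it is outside $\mathcal K_q$ and medium, it contributes at most $4\varepsilon^2q$.
* If it is in $\mathcal K_q$ and not low, then $\overline\Theta_{ij}\le512\,\Theta_{ij}$. It contributes at most $C\varepsilon^2\bar d_{ij}$.
* If it is in $\mathcal K_q$ and low, it contributes at most $2\varepsilon q$.

There are $O(\log n)$ levels and $L$ rounds per level. By (7) and (8), the first four cases have expected total $\lesssim\varepsilon^2D_0$. By (9) and (10), the last has expected total $\lesssim\varepsilon\sqrt{D_0}$.

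In what follows, events of probability $O(n^{-3})$ change expected numbers of pairs by $o(1)$, and we neglect them.

**Proof of Equation (7).** Rounding $\Theta$ to $\mathcal G$ changes the law of the sample by at most $n^{-2}$ in total variation. The loss is at most $n^2$, and the discrepancy between $\Theta$ and its rounding is at most $1$. We may therefore assume that $\Theta\in\mathcal G$.

Apply Markov's inequality to the square root of the likelihood ratio. A given $\Theta'\in\mathcal G$ has likelihood at least that of $\Theta$ with probability at most
$$\exp\Big(-\frac\pi2\sum_{ij}\big(\sqrt{\Theta'_{ij}}-\sqrt{\Theta_{ij}}\big)^2\Big).$$
Hence $\mathbb P(\sum d_{ij}>x)\le|\mathcal G|e^{-\pi x/2}$. Since $k^2\le n$, we have $\log|\mathcal G|\le Cn\log n$. Integrating the tail gives (7).

**Proof of Equation (8).** A medium pair outside $\mathcal B$ has $d_{ij}\ge cq$, so there are at most $C\sum d_{ij}/q$ of them. It remains to count the pairs removed by the two rules.

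*Rule 1.* Unconditionally, the $Y_{ij}$ are independent $\mathrm{Bernoulli}(\pi\Theta_{ij})$ variables. Let $\Omega$ be the event that, for all $F\in\mathcal R$,
$$\Theta(F)\le c_0q|F|\ \Longrightarrow\ Y(F)\le2c_0\pi q|F|\ \Longrightarrow\ \Theta(F)\le4c_0q|F|.$$
By Chernoff's bound, this fails for a given $F$ with probability at most $\exp(-c_0\pi q|F|/3)$. The choice of $r$ and the inequality $nq\ge n^{1/3}$ give
$$\mathbb P(\Omega^c)\le n^{2r}n^{-3r}+\sum_{1\le s\le n/2}n^se^{-c_0\pi qsn/6}\le n^{-3}.$$
On $\Omega$, a set $F$ used by the rule contains at most $32c_0|F|=|F|/8$ pairs with $\Theta_{ij}\ge q/8$. At least $|F|/4$ pairs leave $\mathcal K$ at that step. So at least half of them have $\Theta_{ij}<q/8$ and $\widetilde\Theta_{ij}\ge q/4$, and hence $d_{ij}\ge cq$. Each pair leaves only once, so Rule 1 removes at most $C\sum d_{ij}/q$ pairs.

*Rule 2.* Condition on the relabelling, on $E_1$ and on the entries in $E_1$. The variables $Y_{ij}$ with $ij\notin E_1$ are then independent $\mathrm{Bernoulli}(\pi'\Theta_{ij})$.

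Fix a probe. The $\xi_j$ depend only on pairs in $R'\times S^c$, which are distinct from the pairs in $R\times S^c$. Since $|g_{ij}|\le1$ and $e^g-1\le g+g^2$ for $|g|\le1$,
$$\log\mathbb E[e^Z\mid\xi]\le\pi'\sum\Big[g_{ij}(\Theta_{ij}-\widetilde\Theta_{ij})+\Theta_{ij}g_{ij}^2-24qg_{ij}^2\Big],$$
where the sum runs over the pairs in the score. Dropping indices, we have $|\Theta-\widetilde\Theta|\le d+2\sqrt{d\widetilde\Theta}$ and $\Theta\le2d+2\widetilde\Theta$. Each bracket is therefore at most $4d+(3\widetilde\Theta-24q)g^2\le4d$.

There are at most $e^{Cr\log n}$ probes, and $r\log n=o(\Lambda)$. So with probability at least $1-n^{-3}$, every probe satisfies
$$Z\le4\pi'\sum_{i\in R}\sum_{j\ne i}d_{ij}+\Lambda/2 .$$
Each probe used by the rule then has $\sum_{i\in R}\sum_{j\neq i} d_{ij}\ge\Lambda/(8\pi')\ge1/q_0$. The sets $R$ of these probes are disjoint, so at most $2q_0\sum d_{ij}$ probes are used. Each removes at most $2rn\lesssim n/q$ pairs. By (7), the expected number of removed pairs is $\lesssim n^2q_0/q=D_0/q$. This proves (8).

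**Proof of Equation (9).** Call a community *small* if it has fewer than $2r$ nodes. A *block* is the set of pairs between two given communities, or inside one community.

*Large communities.* Because of the random relabelling, the law of $\mathcal K$ is invariant under permutations of the nodes within communities. Hence $\mathbb P(ij\in\mathcal K)$ is constant on each block.

Suppose that a block of low pairs contains some $F\in\mathcal R$. On $\Omega$, Rule 1 cannot stop before $|F\cap\mathcal K|<|F|/4$. So $\mathbb P(ij\in\mathcal K)\le1/4+n^{-3}$ on the whole block, which contains no persistent pair. This applies to every block that involves no small community.

When $k=2$, it also applies to the block between the two communities, which itself belongs to $\mathcal R$. Only pairs inside small communities can then be persistent. Their number is at most $4r^2\lesssim1/(qq_0)=\sqrt{D_0}/q$. This proves (9) for $k=2$.

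*Small communities when $k\ge3$.* Let $S$ be a small community. Since $|S|\ge2$, we can split it into two nonempty parts whose sizes differ by at most one. Let $S_1$ be either part. In the other part, fix a set $R'$ of size
$$s=\min\{\lfloor|S|/2\rfloor,\lfloor1/q\rfloor\}.$$
Then $|S|\lesssim s$. As $\pi'sq\le\pi'\to0$,
$$\tfrac56\,\pi's_jx\le\phi_j(x)\le\pi's_jx\qquad\text{for }0\le x\le32q.\tag{11}$$

Condition as in the analysis of Rule 2, and fix $i\in S_1$. The summands $\zeta_j$ of $Z_i$ in (2) are independent. The nodes of $R'$ belong to the community of $i$, so $\xi_j$ is $\mathrm{Bernoulli}(\phi_j(\Theta_{ij}))$. It is also independent of $Y_{ij}$. Dropping indices, we have
$$\mathbb Eg^2\le\lambda^2\big(\phi(\Theta)+\phi(\widetilde\Theta)\big),\qquad \mathbb E\zeta^2\le C\pi'(\Theta+q)\,\mathbb Eg^2,$$
and therefore
$$\mathbb E\zeta-\mathbb E\zeta^2\ge\pi'\lambda(\Theta-\widetilde\Theta)\big(\phi(\Theta)-\phi(\widetilde\Theta)\big)-C\pi'\lambda^2(\Theta+q)\big(\phi(\Theta)+\phi(\widetilde\Theta)\big).\tag{12}$$
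The first term is nonnegative because $\phi$ is nondecreasing. Using (11) and $q/4\le\widetilde\Theta\le8q$, we obtain three further bounds.

* If $\Theta\ge32q$, then $\widetilde\Theta\le\Theta/4$ and $\phi(\widetilde\Theta)\le\phi(\Theta)/2$. The right-hand side of (12) is then nonnegative for $\lambda\le\lambda_0$, where $\lambda_0\le1/2$ is an absolute constant.
* If $\Theta<32q$, the subtracted term is at most $C\pi'^2\lambda^2sq^2$.
* If the pair is low and $s_j\ge s/2$, the first term is at least $c\pi'^2\lambda sq^2$.

Let $m_i$ be the number of $j\notin S$ such that $ij$ is low, $ij\in\mathcal B\setminus E_1$ and $s_j\ge s/2$. For $\lambda\le\lambda_0$ we have $|\zeta|\le1$, so $\mathbb Ee^{-\zeta}\le\exp(-\mathbb E\zeta+\mathbb E\zeta^2)$. By Markov's inequality and a union bound, with probability at least $1-n^{-3}$,
$$Z_i\ge\pi'^2sq^2\big(c\lambda m_i-C\lambda^2n\big)-6\log n\tag{13}$$
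for all $i\in S_1$ and all admissible $\lambda\le\lambda_0$.

Let $R$ be the set of nodes of $S_1$ that are unmarked when Rule 2 stops, and let $m=\sum_{i\in R}m_i\le n|S|$. If $m\ge1$, choose an admissible $\lambda$ within a factor two of $c'm/(n|S|)$, where $c'$ is a small absolute constant. The probe $(S,R,R',\lambda)$ has score less than $\Lambda$, since the rule has stopped. Summing (13) over $R$ gives
$$\Lambda>c\,\frac{\pi'^2sq^2m^2}{n|S|}-12r\log n.$$
Hence $qm\lesssim\sqrt{n/q_0}$.

A retained low pair of $S_1\times S^c$ is counted in $m$ unless $ij\in E_1$ or $s_j<s/2$. For a fixed pair, these two events have total probability at most $\pi+2\pi$. Each persistent pair of $S_1\times S^c$ is therefore counted in $m$ with probability at least $1/2-3\pi\ge1/4$. So there are at most $4\,\mathbb Em\lesssim\sqrt{n/q_0}/q$ such pairs.

The number of pairs inside $S$ is at most $2r^2\lesssim1/(qq_0)\le\sqrt{n/q_0}/q$. Summing over the two parts of each of the at most $k$ small communities gives
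$$q\ \#\{\text{persistent pairs}\}\lesssim k\sqrt{n/q_0}=n\sqrt{q_0}=\sqrt{D_0},$$
where we used $k=q_0\sqrt n$. This proves (9).

**Proof of Equation (10).** The folds are disjoint, so the rounds are not independent. We use the inequality of Carlen, Lieb and Loss [4]: for a uniform permutation $\sigma$ of $[L]$ and nonnegative functions $f_1,\dots,f_L$ on $[L]$,
$$\mathbb E\prod_{l=1}^Lf_l(\sigma(l))\le\prod_{l=1}^L\big(\mathbb Ef_l(\sigma(l))^2\big)^{1/2}.$$
Integrating one permutation at a time extends it to independent permutations $(\sigma_e)_e$ and functions $f_l\big((\sigma_e(l))_e\big)$.

Attach one permutation to each pair $e$, and realize the folds as $\mathcal F_l=\{e:\sigma_e(l)=1\}$. Given the folds, the rounds use disjoint entries of $(X,A)$ and independent auxiliary randomness, so they are independent.

Let $f(\mathcal F_l)\in[0,1]$ be the conditional probability that round $l$ retains $ij$. For a low pair that is not persistent, $\mathbb Ef^2\le\mathbb Ef\le1/2$. Therefore
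$$\mathbb P(ij\in\mathcal K_q)=\mathbb E\prod_{l=1}^Lf(\mathcal F_l)\le2^{-L/2}\le n^{-3}.$$
This proves (10) and completes the proof of Proposition 2. ∎
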